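\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{fullpage}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{crly}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cut}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{The Price of Maximal Edge Weights in $\mathcal{H}_\infty$ Edge Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much the $\Hinf$-norm of a time-scaled edge consensus network can grow when its edge weights are increased. All edge states are monitored, and the process and measurement disturbances are scaled by the square roots of the time scales and of the weights, respectively. If the weights stay in an interval whose endpoints have ratio $\kappa$, the worst-case growth factor is exactly
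$(\kappa+3+\sqrt{\kappa^2+22\kappa-7})/(8\sqrt{\kappa})$,
and it is approached on cycles. For unrestricted weights on $n$ nodes, the worst case has order $n^{3/2}$. These factors bound the loss from setting every weight to its upper limit when the limits differ between edges. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time design method is much better in the worst case: none achieves the factor $\sqrt{\kappa}/300$ for any fixed rational $\kappa\geq 300^2$, or the factor $n^{3/2-\delta}$ for any fixed $\delta>0$.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Consensus protocols coordinate vehicle formations, sensor arrays, and other systems whose agents measure only their states relative to their neighbors. The edge consensus model of Zelazo and Mesbahi~\cite{Zelazo} takes these relative states as its variables, so that disturbance rejection can be measured by standard system norms. Once the graph is fixed, the designer is left with two sets of parameters: the edge weights and the time scales of the agents.

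For the $\mathcal{H}_2$-norm, the role of these parameters is well understood~\cite{Foight,Hudoba}. Under the disturbance scaling used in those works, the squared norm splits into a weight term and a time scale term, and raising a weight never increases it.

The $\Hinf$-norm of the same model was studied by Farhat, Abou Jaoude, and Hudoba de Badyn~\cite{Farhat}. They bound it in terms of the norm of an auxiliary system, which is monotone in the weights. They prove that maximal weights and minimal time scales are optimal when the limits are the same throughout the network, and they draw the design rule that larger weights improve $\Hinf$ performance. For limits that vary from edge to edge, they optimize a convex proxy. If all weights lie in an interval whose endpoints have ratio $\kappa$, their Theorem~3 and the proof of their Proposition~2 show that raising weights multiplies the true norm by at most $\sqrt{\kappa}$.

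Strengthening a network can, however, make it perform worse. This is Braess's paradox~\cite{Braess}, which has been observed for the phase differences of oscillator networks~\cite{Witthaut,Fazlyab}. In selfish routing, Roughgarden~\cite{Roughgarden} determined the severity of the paradox and proved that building the whole network is nevertheless an optimal approximation algorithm. His pairing of a worst-case ratio with a hardness theorem is the model for this paper. For linear networks with conductances confined to intervals, maximizing a capacitated power flow is strongly NP-hard~\cite{Lehmann}, and a heuristic for minimizing functions of the potentials is given in~\cite{Angeris}. These works do not treat the $\Hinf$-norm.

We ask how far maximal weights can be from the true $\Hinf$ optimum when the limits differ between edges, and whether an efficient method can recover the loss. To our knowledge, neither question has been considered. Our contributions, all for the model of~\cite{Farhat} recalled in \eqref{eq:system}, are the following.
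\begin{enumerate}
\item We show that the norm is nonincreasing in the weights, for all time scales, exactly when the graph is a tree.
\item We replace the factor $\sqrt{\kappa}$ by the best possible one,
\begin{equation}\label{eq:rho}
\rho(\kappa)=\frac{\kappa+3+\sqrt{\kappa^2+22\kappa-7}}{8\sqrt{\kappa}}.
\end{equation}
It satisfies $\rho(\kappa)-1\sim(\kappa-1)^3/32$ as $\kappa\to1$ and $\rho(\kappa)\sim\sqrt{\kappa}/4$ as $\kappa\to\infty$.
\item For unrestricted weights on $n$ nodes, we show that the factor is $O(n^{3/2})$ and that this order is attained.
\item We prove that minimizing the norm is NP-hard to approximate within:
\begin{enumerate}
\item the factor $\sqrt{\kappa}/300$, for each fixed rational $\kappa\geq300^2$, even with identical agents;
\item the factor $n^{3/2-\delta}$, for each fixed $\delta>0$, when $\kappa$ is part of the input.
\end{enumerate}
\end{enumerate}

The paradox arises here because squaring does not preserve the order of positive definite matrices. The closest earlier result on this point is due to Fujii, Izumino, Nakamoto, and Seo~\cite{Fujii}: if $I\preceq A\preceq\kappa I$ and $A\preceq B$, then $A^2\preceq\frac{(\kappa+1)^2}{4\kappa}B^2$. Our problem also provides an upper bound on $B$, and the measurement disturbance adds a term. We prove a sharp inequality for this situation, whose constant $\rho(\kappa)^2$ is smaller for every $\kappa>1$.

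Notation is fixed in \S\ref{sec:prelim}, and \S\ref{sec:model} states the model and the design problem. The results are proved in \S\ref{sec:main}. A worst-case ring is worked out in \S\ref{sec:example}, and \S\ref{sec:conclusion} lists what remains open.

\section{NOTATION AND PRELIMINARIES}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\preceq$ for the semidefinite order, and $X^\dagger$ for the pseudoinverse of $X$. The all-ones vector is $\mathbf{1}$, and $\mathbf{e}_i$ is the $i$th standard basis vector.

All graphs $\G=(\mathcal{V},\mathcal{E})$ are simple, undirected, and connected, with $n\geq2$ nodes and $m$ edges. The weights $w_e>0$ and time scales $\epsilon_i>0$ form the diagonal matrices $W$ and $E$. The incidence matrix for an arbitrary orientation is $D$, its columns are $d_e$, and $L=DWD^T$ is the weighted Laplacian.

The \emph{cut space} $\Cut\subseteq\mathbb{R}^m$ is the range of $D^T$, and $P$ is the orthogonal projection onto it. With $W$ we associate the symmetric operator
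\[
A:\Cut\to\Cut,\qquad Ay=PWy .
\]
Its eigenvalues lie between the smallest and the largest weight. When a second weight matrix $W'$ is present, its operator is denoted by $B$; thus $W\preceq W'$ implies $A\preceq B$. Since $D$ and $P$ have the same null space,
\begin{equation}\label{eq:Ainv}
A^{-1}P=D^TL^\dagger D .
\end{equation}

A vector $\phi\in\mathbb{R}^n$ is \emph{harmonic} at node $i$ if $(L\phi)_i=0$. We use two standard facts on electrical networks~\cite[Chapter~2]{Lyons}. By the \emph{maximum principle}, if $\phi$ is harmonic on a proper subset of the nodes, then its values there lie between its extreme values on the outside neighbors of that subset. By the \emph{Dirichlet principle}, among vectors with prescribed values on a nonempty set, $\phi^TL\phi$ is uniquely minimized by the one that is harmonic elsewhere. In particular, the effective resistance $r_{ij}=(\mathbf{e}_i-\mathbf{e}_j)^TL^\dagger(\mathbf{e}_i-\mathbf{e}_j)$ satisfies $1/r_{ij}\leq\phi^TL\phi$ whenever $\phi_i-\phi_j=1$.

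\section{EDGE CONSENSUS}\label{sec:model}

Fix $\sigma_w,\sigma_v>0$. We consider single integrator agents with process disturbance $\hat w$ and measurement disturbance $\hat v$:
\begin{equation}\label{eq:system}
E\dot x=-Lx+\sigma_wE^{1/2}\hat w-\sigma_vDW^{1/2}\hat v,\qquad z=D^Tx .
\end{equation}
Let $J(W,E)$ be the $\Hinf$-norm of the map $(\hat w,\hat v)\mapsto z$. Taking the edge states of a spanning tree $\tau$ as coordinates turns \eqref{eq:system} into the system $\tilde\Sigma_\tau$ of~\cite{Farhat}, which is their edge consensus model under their Assumption~1. The tree only selects a realization. Hence $J$ does not depend on it when the weights are relabeled along with the edges, although~\cite{Farhat} reports a small numerical dependence.

The next lemma is a coordinate-free form of \cite[Theorem~1]{Farhat}. We include its proof for completeness. Define the symmetric operator $M$ on $\Cut$ by
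\begin{equation}\label{eq:M}
y^TMy=\min_{c\in\mathbb{R}}\sum_{i\in\mathcal{V}}\epsilon_i(\phi_i-c)^2,\qquad y=D^T\phi .
\end{equation}

\begin{lem}\label{lem:norm}
The norm of \eqref{eq:system} is given by
\begin{equation}\label{eq:J}
J(W,E)^2=\max_{0\neq y\in\Cut}\frac{\sigma_w^2\,y^TMy+\sigma_v^2\,y^TAy}{\|Ay\|^2}.
\end{equation}
Equivalently, for $\gamma>0$, $J(W,E)\leq\gamma$ if and only if $\sigma_w^2M+\sigma_v^2A\preceq\gamma^2A^2$.
\end{lem}
\begin{proof}
Let $K=D^TE^{-1}D$, which is positive definite on $\Cut$. For the minimizing $c$ in \eqref{eq:M}, the vector $E(\phi-c\mathbf{1})$ has zero sum, so it equals $Df$ for some $f\in\Cut$. Then $Kf=y$ and $y^Tf=y^TMy$. Hence $M$ is the inverse of $K$ on $\Cut$, and \eqref{eq:system} gives
\[
M\dot z=-Az+F\begin{bmatrix}\hat w\\ \hat v\end{bmatrix},\qquad
F=\begin{bmatrix}\sigma_wMD^TE^{-1/2}&-\sigma_vPW^{1/2}\end{bmatrix},
\]
with $FF^T=\sigma_w^2M+\sigma_v^2A$. In an orthonormal basis of $\Cut$, write $M=SS^T$ and $A=S\Lambda S^T$ with $\Lambda\succ0$ diagonal. The transfer matrix $\Sigma(s)=(sM+A)^{-1}F$ is stable, and
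\[
\Sigma(j\omega)\Sigma(j\omega)^*=S^{-T}(\sigma_w^2I+\sigma_v^2\Lambda)(\omega^2I+\Lambda^2)^{-1}S^{-1}.
\]
This is largest at $\omega=0$, where it equals $A^{-1}FF^TA^{-1}$.
\end{proof}

By \eqref{eq:M} and \eqref{eq:J}, $J$ is nondecreasing in each time scale and extends continuously to nonzero diagonal $E\succeq0$. Moreover,
\begin{equation}\label{eq:basic}
J(W,E)^2\geq\frac{\sigma_v^2}{\lambda_{\min}(A)},\qquad J(cW,cE)=\frac{J(W,E)}{\sqrt c}\quad(c>0).
\end{equation}

Given positive diagonal limits $\underline W\preceq\overline W$ and $\underline E\preceq\overline E$, the design problem is
\begin{equation}\tag{P}\label{eq:P}
\text{minimize } J(W,E)\quad\text{subject to}\quad\underline W\preceq W\preceq\overline W,\quad\underline E\preceq E\preceq\overline E,
\end{equation}
over diagonal $W$ and $E$. We denote its optimal value by $J_*$ and call $\lambda_{\max}(\overline W)/\lambda_{\min}(\underline W)$ its \emph{weight ratio}. The choice $E=\underline E$ is always optimal, so the difficulty lies in the weights.

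\section{MAIN RESULTS}\label{sec:main}

We first bound the effect of raising weights, and then study the complexity of Problem~\eqref{eq:P}.

\subsection{The Effect of Larger Weights}

Two lemmas on time scales will be used in our constructions. The first shows that a set of very slow agents acts as a set of current sources. For $T\subseteq\mathcal{V}$ with $|T|\geq2$, let $\mathcal{B}_T$ be the set of vectors $b$ supported on $T$ with $\mathbf{1}^Tb=0$ and $\|b\|\leq1$, and put
\[
g_T(W)=\max_{b\in\mathcal{B}_T}\|D^TL^\dagger b\| .
\]
Let $E_{T,\mu}$ assign the time scale $\mu$ to the nodes of $T$ and the time scale $1$ to all others.

\begin{lem}\label{lem:slow}
If all weights are at least $w_{\min}$, then
\[
\sigma_w^2\mu\,g_T(W)^2\leq J(W,E_{T,\mu})^2\leq\sigma_w^2\mu\,g_T(W)^2+\frac{\sigma_w^2n^2}{w_{\min}^2}+\frac{\sigma_v^2}{w_{\min}} .
\]
\end{lem}
\begin{proof}
For $y=D^T\phi$, let
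\[
Q(y)=\min_c\sum_{i\in T}(\phi_i-c)^2=\max_{b\in\mathcal{B}_T}(b^T\phi)^2 .
\]
Any two entries of $\phi$ differ by at most $\sqrt n\,\|y\|$. Using the mean of $\phi$ over $T$ as $c$ in \eqref{eq:M} for the upper bound, we get $\mu Q(y)\leq y^TMy\leq\mu Q(y)+n^2\|y\|^2$. Since $b^T\phi=(D^TL^\dagger b)^TAy$, the maximum of $Q(y)/\|Ay\|^2$ is $g_T(W)^2$. Now apply \eqref{eq:J} and $A\succeq w_{\min}I$.
\end{proof}

The second lemma replaces a slow agent by a group of identical agents. For integer time scales, let $\G^+$ be obtained from $\G$ by attaching $\epsilon_i-1$ new leaves to each node $i$. Let $J^+$ be the norm of the system on $\G^+$ with all time scales equal to $1$ and with the weights $W$ on the old edges.

\begin{lem}\label{lem:leaves}
For any weights on the new edges, $J^+\geq J(W,E)$. If these weights all equal some $\bar w\geq\lambda_{\max}(W)$, then $J^+\leq J(W,E)+\sigma_w/\bar w$.
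\end{lem}
\begin{proof}
The cut space of $\G^+$ consists of the pairs $y^+=(y,y_0)$ with $y\in\Cut$ and $y_0$ arbitrary. Its operator $A^+$ is the direct sum of $A$ and the diagonal matrix of the new weights. By \eqref{eq:M} and the triangle inequality,
\[
\big((y^+)^TM^+y^+\big)^{1/2}\leq(y^TMy)^{1/2}+\|y_0\|,
\]
with equality if $y_0=0$. The first claim follows. For the second, write $J=J(W,E)$ and note that $\sigma_v^2\leq\bar wJ^2$ by \eqref{eq:basic}. The square root of the numerator in \eqref{eq:J} for $\G^+$ is therefore at most
\[
\big(J^2\|Ay\|^2+\sigma_v^2\bar w\|y_0\|^2\big)^{1/2}+\sigma_w\|y_0\|\leq(J+\sigma_w/\bar w)\|A^+y^+\|.\qedhere
\]
\end{proof}

All of our bounds on the growth of the norm come from the following criterion, whose hypothesis \eqref{eq:criterion} does not involve the time scales.

\begin{lem}\label{lem:criterion}
Let $W\preceq W'$, $E'\preceq E$, and $\alpha=\lambda_{\min}(A)$. If $r>0$ and
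\begin{equation}\label{eq:criterion}
A^2+\alpha(B-A)\preceq r^2B^2,
\end{equation}
then $J(W',E')\leq rJ(W,E)$.
\end{lem}
\begin{proof}
We may assume that $E'=E$. Let $\gamma=J(W,E)$. Lemma~\ref{lem:norm}, the bound $\sigma_v^2\leq\alpha\gamma^2$, and $B\succeq A$ give
\[
\sigma_w^2M+\sigma_v^2B\preceq\gamma^2A^2+\sigma_v^2(B-A)\preceq\gamma^2\big(A^2+\alpha(B-A)\big)\preceq r^2\gamma^2B^2 .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:tree}
The inequality $J(W',E)\leq J(W,E)$ holds for all $E$ and all $W\preceq W'$ if and only if $\G$ is a tree.
\end{prop}
\begin{proof}
On a tree, $A=W$ and $B=W'$. Since $w_e^2+\alpha(w_e'-w_e)\leq w_ew_e'\leq(w_e')^2$, inequality \eqref{eq:criterion} holds with $r=1$.

Otherwise, let $st$ be an edge on a cycle, give it weight $\lambda$, and let $T=\{s,t\}$. Let $\phi$ be harmonic outside $T$ with $\phi_s=1$ and $\phi_t=0$. Then $L\phi=(\lambda+c)(\mathbf{e}_s-\mathbf{e}_t)$, where $\phi$ and $c\geq0$ depend only on the other weights. Hence
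\[
g_T(W)=\frac{\|D^T\phi\|}{\sqrt2\,(\lambda+c)} .
\]
Take the other weights equal to $1$. Then $\phi$ is the unique minimizer of $\|D^T\phi\|$ with its values on $T$. Some edge $e\neq st$ of the cycle has $d_e^T\phi\neq0$, and $e$ has an endpoint outside $T$. Let $W'$ be obtained by doubling $w_e$. The old $\phi$ is no longer harmonic at that endpoint, so the new $\phi$ is different and has a strictly larger value of $\|D^T\phi\|$. Thus $g_T(W')>g_T(W)$ for large $\lambda$. By Lemma~\ref{lem:slow}, $J(W',E_{T,\mu})>J(W,E_{T,\mu})$ for large $\mu$.
\end{proof}

To quantify the loss, it is convenient to parametrize $\kappa\geq1$ by $u=\sqrt\kappa\,\rho(\kappa)\geq1$. By \eqref{eq:rho}, $u$ is the larger root of $4u^2-(\kappa+3)u-(\kappa-1)=0$. With $q=2u-1$ and $\Delta=4u^2-3u+1$, this gives
\begin{equation}\label{eq:u}
\kappa=\frac{\Delta}{u+1},\qquad\kappa-1=\frac{4u(u-1)}{u+1},\qquad\rho(\kappa)^2=\frac{u^2}{\kappa}=1+\frac{(u-1)^3}{\Delta}.
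\end{equation}
The asymptotic formulas stated after \eqref{eq:rho} follow from \eqref{eq:u}.

\begin{lem}\label{lem:matrix}
If $A$ and $B$ are symmetric matrices with $I\preceq A\preceq B\preceq\kappa I$, then
\[
A^2+B-A\preceq\rho(\kappa)^2B^2 .
\]
\end{lem}
\begin{proof}
Put
\[
\theta_1=\frac{\Delta}{2u},\qquad\theta_2=1-\theta_1,\qquad\theta_3=\frac{3u-1}{2u},\qquad A_i=A-\theta_iI .
\]
We claim that
\begin{multline}\label{eq:sos}
q^2\Big(\frac{u^2}{\kappa}B^2-B-A^2+A\Big)=\kappa\Big(\frac{uq}{\kappa}B-A-(u-1)I\Big)^2\\
+u\big[A_1(A-I)A_1+A_2(B-A)A_2+A_3(\kappa I-B)A_3\big].
\end{multline}
All four terms on the right are positive semidefinite, so the lemma follows from \eqref{eq:sos}.

The terms quadratic in $B$ agree on the two sides. On the right, the two terms $ABA$ cancel, and the remaining terms linear in $B$ are
\[
u(\theta_3-\theta_2-q)(AB+BA)-u\big[2q(u-1)+\theta_3^2-\theta_2^2\big]B .
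\]
Since $\theta_3-\theta_2=q$ and $u(\theta_2+\theta_3)=u-q(u-1)$, this equals $-q^2B$. The terms free of $B$ form a polynomial in $A$, which is the sum of the following two polynomials evaluated at $x=A$:
\begin{align*}
\kappa\big[(x+u-1)^2+u(x-\theta_3)^2\big]&=\Delta(x^2-x)+\frac{\Delta^2}{4u},\\
u\big[(x-1)(x-\theta_1)^2-x(x-\theta_2)^2\big]&=(u-2\Delta)(x^2-x)-\frac{\Delta^2}{4u}.
\end{align*}
Their sum is $(u-\Delta)(x^2-x)=-q^2(x^2-x)$, as required.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $w_{\min}I\preceq W\preceq W'\preceq\kappa w_{\min}I$ and $E'\preceq E$. Then
\begin{equation}\label{eq:sharp}
J(W',E')\leq\rho(\kappa)\,J(W,E).
\end{equation}
For any given $\kappa\geq1$ and $w_{\min},\sigma_w,\sigma_v>0$, no smaller constant is valid for all cycle graphs, even with $E'=E$. If the graph and $w_{\min}$ are allowed to vary, no smaller constant is valid with $E'=E=I$.
\end{thm}
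\begin{proof}
We have $\alpha=\lambda_{\min}(A)\geq w_{\min}$, so Lemma~\ref{lem:matrix} applies to $A/\alpha$ and $B/\alpha$. This gives \eqref{eq:criterion} with $r=\rho(\kappa)$, and hence \eqref{eq:sharp}.

Sharpness is clear for $\kappa=1$, so let $\kappa>1$. By \eqref{eq:basic} we may take $w_{\min}=1$. Since $\rho$ is continuous and $\kappa$ may be decreased slightly, we may also assume that $u$ is rational. Choose $N>0$ such that
\[
\ell_1=N\kappa u,\qquad\ell_2=N\kappa(u+1),\qquad\ell_3=Nq
\]
are integers. Let $\G$ be a consistently oriented cycle made of three arcs with these numbers of edges. By \eqref{eq:u}, $n=8Nu^3/(u+1)$. Here $\Cut=\mathbf{1}^\perp$, and $P$ subtracts the mean. We write an edge vector that is constant on each arc as a triple. Let $W$ and $W'$ have the diagonals $(\kappa,1,1)$ and $(\kappa,\kappa,1)$.

Let $h=P(1,0,0)$. Every triple $y=(y_1,y_2,y_3)\in\Cut$ satisfies $h^Ty=\ell_1y_1$ and $(A-I)y=(\kappa-1)y_1h$. Thus $Ah=\lambda h$ for some $\lambda>1$, and $A$ fixes the triples orthogonal to $h$. As $A\succeq I$, the operator
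\[
H=\lambda(\lambda-1)\,hh^T/\|h\|^2
\]
satisfies $H\preceq A^2-A$, and the two sides agree on triples.

Let $E_0$ assign the time scale $\mu$ to the two ends of the first arc and $0$ to all other nodes. By \eqref{eq:M}, $M=\frac\mu2hh^T$, so we can choose $\mu>0$ with $\sigma_w^2M=\sigma_v^2H$. Then \eqref{eq:J} gives, for every nonzero triple $y\in\Cut$,
\begin{equation}\label{eq:ring}
J(W,E_0)\leq\sigma_v,\qquad J(W',E_0)^2\geq\sigma_v^2\,\frac{y^T(A^2-A)y+y^TBy}{\|By\|^2}.
\end{equation}
Take
\[
y=\Big(\frac1\kappa,\ \frac{u-1}{\kappa(u+1)},\ -1\Big).
\]
The entries of $y$, $Wy$, and $W'y$ sum to $0$, $N(\kappa-1)u$, and $N(\kappa-1)q$, respectively. In particular, $Wy$ has mean $(u-1)/(2u)$, so $(Ay)_1=(u+1)/(2u)$. Using \eqref{eq:u}, we find
\begin{align*}
y^T(A^2-A)y&=(\kappa-1)y_1\ell_1(Ay)_1=2Nu(u-1),\\
y^TBy&=N\Big(u+\frac{(u-1)^2}{u+1}+q\Big)=\frac{4Nu^2}{u+1},\\
\|By\|^2&=N\Big(\kappa u+\frac{\kappa(u-1)^2}{u+1}+q-\frac{2q^2(u-1)^2}{u(u+1)}\Big)=\frac{2N\kappa(u^2+2u-1)}{u(u+1)} .
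\end{align*}
The first two lines add up to $2Nu(u^2+2u-1)/(u+1)$, so the quotient in \eqref{eq:ring} is $u^2/\kappa=\rho(\kappa)^2$. Together with \eqref{eq:sharp}, this shows that $J(W',E)/J(W,E)\to\rho(\kappa)$ as positive time scales $E$ tend to $E_0$.

Finally, take such an $E$ with rational entries, and multiply $W$, $W'$, and $E$ by a large $c$ for which $cE$ is integral. Lemma~\ref{lem:leaves}, with $\bar w=c\kappa$, gives a network of identical agents on which the ratio of the two norms is at least
\[
\frac{J(W',E)/\sqrt c}{J(W,E)/\sqrt c+\sigma_w/(c\kappa)} .
\]
This tends to $J(W',E)/J(W,E)$ as $c\to\infty$.
\end{proof}

On a fixed graph, the loss stays bounded even as $\kappa\to\infty$. The reason is the uniform boundedness of weighted projections (see Stewart~\cite{Stewart}), which has a short proof for graphs.

\begin{thm}\label{thm:size}
If $W\preceq W'$ and $E'\preceq E$, then $J(W',E')\leq\sqrt{mn}\,J(W,E)$.
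\end{thm}
\begin{proof}
Let $L'=DW'D^T$. The numbers $p_f=w_f'\,d_f^T(L')^\dagger d_f$ are the diagonal entries of an orthogonal projection of rank $n-1$. They therefore lie in $[0,1]$ and sum to $n-1$. By \eqref{eq:Ainv}, $B^{-1}A$ is the restriction of $D^T(L')^\dagger DW$ to $\Cut$. The maximum principle gives $|d_e^T(L')^\dagger d_f|\leq d_f^T(L')^\dagger d_f$, so the $(e,f)$ entry of this matrix has absolute value at most $p_f$. Bounding the induced norm by the Frobenius norm, we get $\|B^{-1}A\|^2\leq m(n-1)$, that is, $A^2\preceq m(n-1)B^2$. Also $\alpha(B-A)\preceq\alpha B\preceq B^2$. Hence \eqref{eq:criterion} holds with $r^2=mn$.
\end{proof}

Applying Theorems~\ref{thm:sharp} and~\ref{thm:size} to an optimal pair $(W,E)$ gives the following guarantee.

\begin{crly}\label{cor:saturate}
If Problem~\eqref{eq:P} has weight ratio $\kappa$, then
\[
J(\overline W,\underline E)\leq\min\{\rho(\kappa),\sqrt{mn}\}\,J_* .
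\]
\end{crly}

\subsection{Hardness of Optimal Weight Selection}\label{sec:hard}

We reduce from satisfiability for formulas in which each clause has at most three literals, on distinct variables, and each literal occurs in at most two clauses. This problem is NP-complete. Indeed, Tovey~\cite{Tovey} proves NP-completeness with two or three variables per clause and at most three occurrences per variable, and clauses containing a literal whose negation does not occur can be deleted repeatedly.

Consider such a formula with $\nu$ variables. Let $a\geq1$ and $\ell\geq200$ be integers, and let $\kappa\geq a^2\ell$. We build a network as follows.
\begin{enumerate}
\item There is a root $o$ and one node for each clause. These nodes form the set $T$.
\item Each of the $2\nu$ literals $\xi$ has a \emph{cluster} of $a$ nodes. One of them is its \emph{hub}, also denoted by $\xi$. The hub is joined to the other $a-1$ nodes by edges of fixed weight $1$.
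\item For each variable, all $a^2$ \emph{cross edges} between the clusters of its literals $\xi$ and $\bar\xi$ are present. They have fixed weight $1/\kappa$.
\item A \emph{link} is a path of $\ell$ edges with its own interior nodes. Each of its weights can be chosen in $[1/\kappa,1]$. One link joins each hub to $o$, and one link joins each clause to the hub of each of its literals.
\end{enumerate}
Given feasible weights, the conductance of a link is $(\sum_e w_e^{-1})^{-1}$, where the sum is over its edges. Each clause \emph{selects} a literal whose link to it has the largest conductance, with ties broken arbitrarily.

A satisfying assignment lets current flow from the clauses to the root with almost no voltage on the cross edges. Conflicting selections force a large voltage on them. The next two lemmas make this precise.

\begin{lem}\label{lem:yes}
If the formula is satisfiable, then $g_T(W)^2\leq220\,\ell$ for some feasible $W$.
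\end{lem}
\begin{proof}
Fix a satisfying assignment. Choose a true literal in each clause $c$, and let $i(c)$ be its variable. Call a link \emph{active} if it joins a clause to its chosen literal, or a true literal to $o$. Give weight $1$ to the edges of the active links and weight $1/\kappa$ to the edges of the other links.

Let $b\in\mathcal{B}_T$, and put $s_i=\sum_{c:\,i(c)=i}b_c$. Each of these sums has at most two terms. Hence
\begin{equation}\label{eq:s}
\sum_is_i^2\leq2,\qquad\sum_cs_{i(c)}^2\leq4,\qquad\sum_c(s_{i(c)}+b_c)^2\leq9 .
\end{equation}
Define $\phi$ to be $0$ at $o$, $\ell s_i$ on both clusters of variable $i$, $\ell(s_{i(c)}+b_c)$ at clause $c$, and linear along each link. Then $y=D^T\phi$ is supported on the links. Write $y=y_{\rm on}+y_{\rm off}$, where $y_{\rm on}$ is the part on the active links. By construction, $Dy_{\rm on}=b$ and $Wy=y_{\rm on}+y_{\rm off}/\kappa$. By \eqref{eq:Ainv},
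\[
D^TL^\dagger b=A^{-1}Py_{\rm on}=y-\kappa^{-1}A^{-1}Py_{\rm off}.
\]
Since $A\succeq I/\kappa$, this vector has norm at most $2\|y\|$.

A link whose end values differ by $\ell d$ contributes $d^2$ to $\|y\|^2/\ell$. The links at the root contribute $2\sum_is_i^2\leq4$, and the active links at clauses contribute $\sum_cb_c^2\leq1$. An inactive link from a clause $c$ to a literal of variable $j$ has $d=(s_{i(c)}+b_c)-s_j$. There are at most two such links for each $c$ and at most four for each $j$. By \eqref{eq:s} and the triangle inequality, they contribute at most $(\sqrt{18}+\sqrt8)^2=50$. Thus $\|y\|^2\leq55\,\ell$.
\end{proof}

\begin{lem}\label{lem:no}
If $W$ is feasible and two clauses select complementary literals, then $g_T(W)\geq a\ell/18$.
\end{lem}
\begin{proof}
Let the literals be $\xi$ and $\bar\xi$, and let $\phi=L^\dagger(\mathbf{e}_\xi-\mathbf{e}_{\bar\xi})$. We first bound the effective resistance $\phi_\xi-\phi_{\bar\xi}$ from below. Consider the vector that equals $1/2$ on the cluster of $\xi$, equals $-1/2$ on the cluster of $\bar\xi$, vanishes on $T$ and on the other clusters, and is linear along each link. At most six links end at $\xi$ or $\bar\xi$. The quadratic form of $L$ at this vector is therefore at most $a^2/\kappa+6/(4\ell)\leq5/(2\ell)$. By the Dirichlet principle,
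\begin{equation}\label{eq:resistance}
\phi_\xi-\phi_{\bar\xi}\geq2\ell/5 .
\end{equation}

Let $s,t\in T$ maximize and minimize $\phi$ on $T$, respectively, and put $\beta=\phi_s-\phi_t$. Deleting $T$ leaves one component for each variable. By the maximum principle, $\phi_t\leq\phi_\zeta\leq\phi_s$ for every hub $\zeta\neq\xi,\bar\xi$.

Let $c$ be a clause that selects $\xi$, and let $\gamma_\zeta$ be the conductance of the link from $c$ to its literal $\zeta$. Since $\phi$ is harmonic at $c$ and inside the links,
\[
\gamma_\xi(\phi_\xi-\phi_c)=\sum_{\zeta\in c,\ \zeta\neq\xi}\gamma_\zeta(\phi_c-\phi_\zeta)\leq2\gamma_\xi\beta .
\]
Hence $\phi_\xi\leq\phi_s+2\beta$. A clause that selects $\bar\xi$ similarly gives $\phi_{\bar\xi}\geq\phi_t-2\beta$. Thus $\phi_\xi-\phi_{\bar\xi}\leq5\beta$, and \eqref{eq:resistance} yields $\beta\geq2\ell/25$.

Now let $b=(\mathbf{e}_s-\mathbf{e}_t)/\sqrt2\in\mathcal{B}_T$ and $\psi=L^\dagger b$. By the symmetry of $L^\dagger$,
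\[
V:=\psi_\xi-\psi_{\bar\xi}=b^T\phi\geq\sqrt2\,\ell/25 .
\]
The non-hub nodes of the two clusters have no neighbors outside these clusters, so their values of $\psi$ lie between those of the two hubs. The $a$ cross edges at such a node therefore carry a total current of at most $aV/\kappa\leq V/\ell$. The edge to its hub has weight $1$ and carries the same current, so the node is within $V/\ell$ of its hub. Each of the $a^2$ cross edges thus has a voltage of at least $(1-2/\ell)V\geq0.99V$, and
\[
g_T(W)\geq\|D^T\psi\|\geq0.99\sqrt2\,a\ell/25\geq a\ell/18 .\qedhere
\]
\end{proof}

An $r$-approximation algorithm for Problem~\eqref{eq:P} is one that always returns a feasible pair with $J(W,E)\leq rJ_*$.

\begin{thm}\label{thm:hard}
Fix rational $\sigma_w,\sigma_v>0$, and assume that $\mathrm{P}\neq\mathrm{NP}$.
\begin{enumerate}
\item[(a)] For each fixed rational $\kappa\geq300^2$, there is no polynomial-time $(\sqrt\kappa/300)$-approximation algorithm for instances of Problem~\eqref{eq:P} with weight ratio $\kappa$. This holds even if all time scales are fixed at $1$, all lower weight limits equal $1/\kappa$, and each upper weight limit is $1/\kappa$ or $1$.
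\item[(b)] For each fixed $\delta>0$, there is no polynomial-time $n^{3/2-\delta}$-approximation algorithm for Problem~\eqref{eq:P}, even on instances with weight ratio at most $n^3$.
\end{enumerate}
\end{thm}
\begin{proof}
In the network above, fix the time scales at $E=E_{T,\mu}$, where $\mu=\lceil n^2\kappa^2+\kappa\sigma_v^2/\sigma_w^2\rceil$. If the formula is satisfiable, Lemmas~\ref{lem:slow} and~\ref{lem:yes} give $J_*^2\leq221\sigma_w^2\mu\ell$. Since $\mu\ell\geq200$, it follows that
\begin{equation}\label{eq:yes}
J_*+\sigma_w\leq15\,\sigma_w\sqrt{\mu\ell}.
\end{equation}
By Lemmas~\ref{lem:slow} and~\ref{lem:no}, every feasible $W$ with conflicting selections has
\begin{equation}\label{eq:no}
J(W,E)\geq\frac{a\sqrt\ell}{270}\cdot15\,\sigma_w\sqrt{\mu\ell}.
\end{equation}
Suppose that $r<a\sqrt\ell/270$. For a satisfiable formula, an $r$-approximation algorithm must return weights without conflicting selections, and the selected literals then satisfy the formula. For an unsatisfiable formula, the selections always conflict. The selections can be computed from the weights in polynomial time, so the algorithm decides satisfiability.

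For (a), take $a=1$ and $\ell=\lfloor\kappa\rfloor$. Then $\sqrt\kappa/300<\sqrt\ell/270$, and there are no edges of fixed weight $1$. Replace the network by $\G^+$, allowing each new weight to range over $[1/\kappa,1]$. The new network has polynomial size and the stated form. By Lemma~\ref{lem:leaves}, its optimal value is at most $J_*+\sigma_w$, and the lower bound \eqref{eq:no} remains valid. The argument above therefore applies to it.

For (b), we may assume that $\delta\leq1$. Take $a=\ell=k$ and $\kappa=k^3\leq n^3$. There are at most $4\nu$ clauses and $6\nu$ links, so
\[
n\leq1+4\nu+2\nu k+6\nu(k-1)\leq8\nu k .
\]
Choose $k\geq200$, polynomially bounded in $\nu$, with $k^\delta>270(8\nu)^{3/2}$. Then $n^{3/2-\delta}<k^{3/2}/270$, as required.
\end{proof}

The same construction shows that the order $n^{3/2}$ given by Theorem~\ref{thm:size} is attained, without any complexity assumption.

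\begin{crly}\label{cor:size}
For each integer $k\geq200$, there is an instance of Problem~\eqref{eq:P} with $n=12k-5$ nodes and $J(\overline W,\underline E)\geq(k^{3/2}/270)\,J_*$.
\end{crly}
\begin{proof}
Use the satisfiable formula $(\xi_1\vee\xi_2)\wedge(\bar\xi_1\vee\xi_2)$ with $a=\ell=k$, $\kappa=k^3$, and the time scales of the previous proof. The network has $3+4k+8(k-1)$ nodes. At $\overline W$ all links have the same conductance, so the two clauses may select $\xi_1$ and $\bar\xi_1$. Now compare \eqref{eq:yes} and \eqref{eq:no}.
\end{proof}

\begin{rmk}
By \eqref{eq:rho}, $\rho(\kappa)\leq(\kappa+7)/(4\sqrt\kappa)$. In the range of Theorem~\ref{thm:hard}(a), the guarantee for maximal weights is therefore within a factor of $76$ of that of any polynomial-time method, unless $\mathrm{P}=\mathrm{NP}$. This covers every proxy that can be optimized in polynomial time. It concerns the worst case only, and does not prevent a proxy from performing well on particular networks.
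\end{rmk}

\section{RING NETWORK EXAMPLE}\label{sec:example}

We work out the extremal network of Theorem~\ref{thm:sharp} for $u=3$, which gives $\kappa=7$ and $\rho(7)^2=9/7$. Take $\sigma_w=\sigma_v=1$ and a ring of $54$ agents whose three arcs have $21$, $28$, and $5$ edges. The two agents at the ends of the first arc have time scale $8/3$, and the other time scales tend to zero. In this limit, $M=\frac43hh^T$ with $\|h\|^2=77/6$. With the arc weights $(7,1,1)$, the norm equals $1$.

Now raise the second arc, so that the weights become $(7,7,1)$. On the plane of triples, $B$ has the eigenvalues $14/9$ and $7$. The squared components of $h$ along the corresponding unit eigenvectors are $5/6$ and $12$. The eigenvalues $\lambda$ of $B^{-1}MB^{-1}+B^{-1}$ on this plane therefore solve
\[
\frac{45/98}{\lambda-9/14}+\frac{16/49}{\lambda-1/7}=1 .
\]
The larger root is $9/7$, and the eigenvalues on the orthogonal complement are at most $1$. Thus a sevenfold increase of $28$ of the $54$ weights raises the norm by about $13.4\%$. By Theorem~\ref{thm:sharp}, no network with weight ratio $7$ does worse.

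Table~\ref{tab:rho} compares the sharp factor with the bound that follows from~\cite{Farhat}. Their formation control example uses weights between $10$ and $130$, so $\kappa=13$. For any edge-dependent limits inside that range, on any graph, maximal weights are within $29\%$ of the optimum.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\kappa$ & $2$ & $4$ & $7$ & $13$ & $100$\\
\midrule
$\sqrt\kappa$ & $1.414$ & $2.000$ & $2.646$ & $3.606$ & $10.000$\\
$\rho(\kappa)$ & $1.008$ & $1.053$ & $1.134$ & $1.288$ & $2.668$\\
\bottomrule
\end{tabular}
\caption{The earlier bound $\sqrt\kappa$ and the sharp bound $\rho(\kappa)$ on the growth of the $\Hinf$-norm.}
\label{tab:rho}
\end{table}

\section{CONCLUSION}\label{sec:conclusion}

For the edge consensus model \eqref{eq:system}, larger weights can worsen $\Hinf$ performance on every graph that contains a cycle. The worst-case loss is exactly $\rho(\kappa)$ in terms of the weight ratio, and has order $n^{3/2}$ in terms of the network size. For moderate weight ratios, maximal weights are therefore nearly optimal. For large ratios they can be far from optimal, but no polynomial-time method improves their guarantee by more than an absolute constant factor unless $\mathrm{P}=\mathrm{NP}$.

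The constants in \S\ref{sec:hard} have not been optimized, and our reduction says nothing about small weight ratios. It remains open whether Problem~\eqref{eq:P} is NP-hard for every $\kappa>1$, and what the best polynomial-time multiple of $\sqrt\kappa$ is for large $\kappa$. The worst-case dependence on $n$ for identical agents is also open.

\end{document}
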